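# Learning with tensors: how low a rank comes without modelling assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear models for tensor data are usually given low rank on the strength of a generative assumption. We determine how much of this structure is available without one. Suppose that $T$ tasks share inputs of order $M\ge2$, and that inputs and task tensors have mean squared norm at most one. We study the mean squared change in the scores caused by passing to the best low rank model, in the worst case over dimensions, distributions and models. For multilinear rank $r$ it is of order $\min\{1/r,T/r^2\}$, with absolute constants once $r\ge\log_2(2M+2)$. For tensorial rank $R$ it is of order $\min\{1/R,(T/R)^{M/(M-1)}\}$, with constants depending on $M$. For a fixed number of tasks both rates beat the classical greedy bound. The first rests on a rounding scheme derived from Schur–Weyl duality. Finally, we show that spectral regularization can miss these models. For $M\ge3$ we give a training set of two examples on which, for every composite spectral penalty, every nonzero solution has an $n$-rank proportional to the dimension, although a rank-1 tensor gives the same scores.

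**Keywords** Multilinear rank · Spectral regularization · Multi-task learning · Lower bounds · Schur–Weyl duality

## 1 Introduction

When observations are higher order arrays, so are the parameters of a linear model, and it is common to require that they have low rank. Signoretto et al. (2014) justify this requirement by a generative mechanism. The labels depend on a latent core tensor, the tasks share a few factors, and the remainder of each observation is orthogonal to the latent subspace in at least one mode. Their Proposition 5 then yields a model of low multilinear rank, which they estimate with a composite spectral penalty. In their Remark 9 they concede that the orthogonality condition cannot be expected of real data.

Without it, a good linear model may have full rank in every mode. We therefore ask how well a low rank model can reproduce the predictions of an *arbitrary* linear model, and whether spectral regularization returns such a model when it exists.

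### 1.1 Related literature

Statistical analyses of tensor regression mostly assume a low rank target (Wimalawarne et al. 2016; Raskutti et al. 2019). Known limitations of the sum of nuclear norms concern sample complexity (Mu et al. 2014) and tightness as a relaxation (Romera-Paredes and Pontil 2013).

For our question, the best dimension-free bound that we know of is a squared error of order $1/r$. It comes from the Maurey–Jones–Barron argument (Pisier 1981; Jones 1992; Barron 1993) and its simultaneous version (Lutoborski and Temlyakov 2003); see Shalev-Shwartz et al. (2011) for low rank matrices. The same rate, up to logarithms, appears in results showing that low rank is automatic for entrywise approximation (Udell and Townsend 2019; Budzinskiy 2025). Matching $K$ measurements of a matrix exactly takes rank $O(\sqrt K)$ (Barvinok 1995; Pataki 1998), but this bound grows with the sample size.

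The closest faster method is the deflated trace estimator of Meyer et al. (2021). Remark 3 adapts it to tensors, at a cost polynomial in the order. Our main construction instead borrows from quantum statistics: the Schur sampling used to test rank (Childs et al. 2007; O'Donnell and Wright 2015), covariant measurements (Haah et al. 2017), weak values (Aharonov et al. 1988) and the information inequality of Braunstein and Caves (1994). For tensorial rank we combine multi-index Monte Carlo (Haji-Ali et al. 2016) with optimized sparse grids (Griebel and Knapek 2000).

### 1.2 Contributions

Our first contribution is a rounding theorem. Every tensor of order $N$ and unit norm has a random replacement of multilinear rank $r$ whose mean squared error is $O(r^{-2})$ in every unit direction. The error is $O(r^{-3})$ if all unfoldings have nuclear norm at most one. The constants are absolute for $r\ge\log_2(2N)$, and both exponents are optimal.

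The second is the pair of matching upper and lower bounds stated in the abstract. They show that the rate $1/r$ is optimal for multilinear rank when $T\gtrsim r$, that $1/R$ is optimal for tensorial rank when $T\gtrsim R^{1/M}$, and by how much each improves with fewer tasks.

The third is a lower bound for all composite spectral penalties on data of order at least three. If the rounded model must keep its penalty within a constant factor, the rate $r^{-3}$ deteriorates to $r^{-1}$. For matrices with the nuclear norm there is no such loss.

### 1.3 Outline

Section 2 fixes notation and Sect. 3 states the problem. Multilinear rank is treated in Sect. 4, tensorial rank in Sect. 5 and spectral regularization in Sect. 6. We conclude in Sect. 7. The longer proofs are in the appendices.

## 2 Notation and preliminaries

We write $\mathbb N_I=\{1,\dots,I\}$. Tensors are denoted by calligraphic letters and matrices by boldface capitals. The canonical inner product and its norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Tensors are real except in Appendices A and B.

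### 2.1 Ranks and spectral penalties

Let $\mathcal W$ have order $N$. We denote by $\mathcal W_{\langle n\rangle}$ its $n$-mode unfolding, by $\sigma(\mathcal W_{\langle n\rangle})$ the non-increasing vector of singular values, and by $\times_n$ the $n$-mode product. The $n$-rank is the rank of $\mathcal W_{\langle n\rangle}$. We put
$$\operatorname{mrank}(\mathcal W):=\max_{n\in\mathbb N_N}\operatorname{rank}(\mathcal W_{\langle n\rangle}),$$
and "multilinear rank $r$" means $\operatorname{mrank}\le r$.

The tensorial rank, $\operatorname{rank}(\mathcal W)$, is the least number of rank-1 tensors that sum to $\mathcal W$. It is at least $\operatorname{mrank}(\mathcal W)$ and at most the product of any $N-1$ of the $n$-ranks.

A symmetric gauge function is a norm invariant under permutations and sign changes of the coordinates. Following Signoretto et al. (2014), a *composite spectral penalty* is a function
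$$g(\mathcal W)=\sum_{n\in\mathbb N_N}\lambda_n h_n\big(\sigma(\mathcal W_{\langle n\rangle})\big),\tag{1}$$
where the $h_n$ are symmetric gauge functions and the weights $\lambda_n\ge0$ are not all zero. The $l_1$ norm gives the nuclear norm $\|\cdot\|_*$.

### 2.2 Random mode products

Let $\xi$ be a vector of independent uniform signs. For a square matrix $\boldsymbol C$ we have $\langle\xi\xi^\top-\boldsymbol I,\boldsymbol C\rangle=\sum_{i<j}(c_{ij}+c_{ji})\xi_i\xi_j$. Hence
$$\mathbb E\,\xi\xi^\top=\boldsymbol I,\qquad \mathbb E\langle\xi\xi^\top-\boldsymbol I,\boldsymbol C\rangle^2\le2\|\boldsymbol C\|^2.\tag{2}$$

**Lemma 1** *For $n$ in a set $\mathscr S$ of modes, let $\boldsymbol Z_n$ be independent random square matrices with $\mathbb E\langle\boldsymbol Z_n,\boldsymbol C\rangle^2\le v_n\|\boldsymbol C\|^2$ for all $\boldsymbol C$. Then*
$$\mathbb E\langle\mathcal W\times_{n\in\mathscr S}\boldsymbol Z_n,\mathcal X\rangle^2\le\|\mathcal W\|^2\|\mathcal X\|^2\prod_{n\in\mathscr S}v_n .$$

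*Proof* Unfold the two tensors into matrices $\boldsymbol W,\boldsymbol X$ with rows indexed by the modes in $\mathscr S$. The inner product equals $\langle\bigotimes_n\boldsymbol Z_n,\boldsymbol X\boldsymbol W^\top\rangle$. By independence, the second moment operator of $\bigotimes_n\boldsymbol Z_n$ is the tensor product of those of its factors, so its norm is at most $\prod_nv_n$. Finally, $\|\boldsymbol X\boldsymbol W^\top\|\le\|\mathcal X\|\|\mathcal W\|$. □

## 3 General problem setting

### 3.1 Worst-case errors

We adopt the inductive setting of Signoretto et al. (2014, Sect. 7). An input $\mathcal X\in\mathbb R^{D_1\times\cdots\times D_M}$ has a distribution $\mu$ common to $T$ tasks; $\mu$ may be empirical. A model is a tensor $\mathcal W\in\mathbb R^{D_1\times\cdots\times D_M\times T}$ with slices $\mathcal W^{(t)}$, and the score of task $t$ is $\langle\mathcal W^{(t)},\mathcal X\rangle+b_t$. We compare models with the same bias terms through
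$$d_\mu(\mathcal V,\mathcal W):=\frac1T\sum_{t\in\mathbb N_T}\mathbb E_\mu\big\langle\mathcal V^{(t)}-\mathcal W^{(t)},\mathcal X\big\rangle^2 .$$

**Definition 1** A pair $(\mu,\mathcal W)$ is *admissible* if $\mathbb E_\mu\|\mathcal X\|^2\le1$ and $\|\mathcal W\|^2\le T$. We put
$$\varepsilon_{\rm ml}(M,T,r):=\sup\inf_{\operatorname{mrank}(\mathcal V)\le r}d_\mu(\mathcal V,\mathcal W),\qquad
\varepsilon_{\rm cp}(M,T,R):=\sup\inf_{\operatorname{rank}(\mathcal V)\le R}d_\mu(\mathcal V,\mathcal W).$$
The suprema are over all dimensions and all admissible pairs. The ranks refer to the whole tensor of order $M+1$, so the task mode is constrained too.

*Remark 1* Suppose the labels follow the logistic model with the scores of $\mathcal W$. The conditional logistic risk is minimal at the true score and has second derivative at most $1/4$. The task-averaged excess risk of $\mathcal V$ is therefore at most $d_\mu/8$.

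In the lower bounds of Sects. 4 and 5, $\mu$ is uniform on the canonical basis tensors and their negatives. Then
$$d_\mu(\mathcal V,\mathcal W)=\frac{\|\mathcal V-\mathcal W\|^2}{TD_1\cdots D_M}.\tag{3}$$
This $\mu$ is centered, so changing the bias terms would not reduce the error.

### 3.2 The classical bound

We record the known greedy estimate in the form that we need.

**Proposition 1** *Every admissible pair admits a $\mathcal V$ with $\operatorname{rank}(\mathcal V)\le r$ and $d_\mu(\mathcal V,\mathcal W)\le1/(r+1)$.*

*Proof* Regard the entries $x_i$ of the input as elements of $L^2(\mu)$, so that $\sum_i\|x_i\|^2\le1$. Suppose $j$ entries have been selected. Let $\rho_t$ be the residual of $\sum_iw_{it}x_i$ after projection onto their span, and put $\varepsilon_j=T^{-1}\sum_t\|\rho_t\|^2$. By the Cauchy–Schwarz inequality,
$$\varepsilon_j=\frac1T\sum_{i,t}w_{it}\langle\rho_t,x_i\rangle\le\Big(\frac1T\sum_{i,t}\langle\rho_t,x_i\rangle^2\Big)^{1/2}.$$
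If $\varepsilon_j>0$, some $x_i\neq0$ therefore satisfies $T^{-1}\sum_t\langle\rho_t,x_i\rangle^2\ge\varepsilon_j^2\|x_i\|^2$. Selecting it gives $\varepsilon_{j+1}\le\varepsilon_j-\varepsilon_j^2$. Since $\varepsilon_0\le1$, we obtain $\varepsilon_r\le1/(r+1)$. A model that uses only $r$ entries of the input has rank at most $r$. □

## 4 Models of low multilinear rank

### 4.1 Rounding a single tensor

Truncating the multilinear SVD (De Lathauwer et al. 2000) makes an error in one fixed direction, and the data may lie in that direction. We instead construct an error that may have a large norm but is small, in mean square, along every fixed direction.

**Theorem 1** *Let $1\le q\le2$, and let $\mathcal W$ be a tensor of order $N$ with $\|\sigma(\mathcal W_{\langle n\rangle})\|_q\le B$ for all $n\in\mathbb N_N$. For every integer $r\ge1$ there is a random tensor $\mathcal V$ with $\operatorname{mrank}(\mathcal V)\le r$ such that, for all $\mathcal X$,*
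$$\mathbb E\langle\mathcal V-\mathcal W,\mathcal X\rangle^2\le4\,(2N)^{2/r}\Big(\frac{2\mathrm e}{r}\Big)^{1+2/q}B^2\|\mathcal X\|^2.\tag{4}$$

*Proof* See Appendix B. □

For $q=2$ the idea is as follows.

1. The $p$-th tensor power of $\mathcal W$ lies mostly in the span of $p$-th powers of tensors of multilinear rank $r$, even when $p$ is of order $r^2$.
2. We use this to draw one subspace for each mode, and then contract $p-1$ of the $p$ copies against $\mathcal W$.
3. The construction is symmetric in the copies, and this symmetry divides the error by $p$.

*Remark 2* (Optimality) Let $N\ge2$ and take $\mathcal W=B(2r)^{-1/q}\boldsymbol I_{2r}$, with any further modes of size one. By the Eckart–Young theorem, $\operatorname{mrank}(\mathcal V)\le r$ implies $\|\mathcal V-\mathcal W\|^2\ge rB^2(2r)^{-2/q}$. For any random $\mathcal V$, one of the $4r^2$ basis tensors $\mathcal X$ thus makes the left side of (4) at least $\frac12B^2(2r)^{-1-2/q}$. So (4) is sharp up to an absolute constant whenever $r\ge\log_2(2N)$.

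*Remark 3* (A computable alternative) Theorem 1 is an existence result. For $q=2$, deflation in the manner of Meyer et al. (2021) gives an efficient scheme with a worse dependence on $N$.

Let $\boldsymbol Q_n$ project onto the complement of the $s$ leading $n$-mode singular vectors. Let the $\boldsymbol S_n$ be independent averages of $s$ independent copies of $\xi\xi^\top$, and put $\boldsymbol Z_n=\boldsymbol Q_n(\boldsymbol S_n-\boldsymbol I)\boldsymbol Q_n$. Then $\mathcal V=\mathcal W\times_{n\in\mathbb N_N}(\boldsymbol I+\boldsymbol Z_n)$ has multilinear rank $2s$, and $\mathcal V-\mathcal W$ expands into uncorrelated terms indexed by nonempty sets of modes.

Take $\|\mathcal W\|=\|\mathcal X\|=1$. By (2), a single mode contributes at most $(2/s)\sigma_{s+1}^2(\mathcal W_{\langle n\rangle})\le2/s^2$. By Lemma 1, a set of $j\ge2$ modes contributes at most $(2/s)^j$. The total is at most $6N^2/s^2$ for $s\ge2N$. This guarantees error $\epsilon$ at rank $O(N/\sqrt\epsilon)$, whereas Theorem 1 needs only $O(1/\sqrt\epsilon+\log N)$.

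### 4.2 Multiple tasks

**Theorem 2** *For all $M\ge2$ and $T,r\ge1$,*
$$\frac1{12}\min\Big\{\frac1r,\frac T{r^2}\Big\}\le\varepsilon_{\rm ml}(M,T,r)\le\min\Big\{\frac1r,\;119\,(2M+2)^{2/r}\frac T{r^2}\Big\}.$$
*In particular, the two sides agree up to an absolute constant when $r\ge\log_2(2M+2)$.*

*Proof* The bound $1/r$ follows from Proposition 1. For the other upper bound, apply Theorem 1 with $N=M+1$, $q=2$ and $B^2=T$ to the tensors $\mathcal X\otimes e_t$, where $e_t$ is a canonical basis vector. Averaging over $\mathcal X$ and $t$ gives
$$\mathbb E\,d_\mu(\mathcal V,\mathcal W)\le16\mathrm e^2(2M+2)^{2/r}\,T/r^2,$$
and some realization of $\mathcal V$ does at least as well.

For the lower bound take $D_1=2r$, $D_2=\lceil2r/T\rceil$ and $D_m=1$ for $m>2$. Since $D_2T\ge2r$, we can choose $\mathcal W$ so that $\mathcal W_{\langle1\rangle}$ has $2r$ singular values equal to $\sqrt{T/(2r)}$. If $\mathcal V$ has 1-rank at most $r$, then $\|\mathcal V-\mathcal W\|^2\ge T/2$. By (3), $d_\mu\ge1/(4rD_2)$. It remains to note that $D_2\le3\max\{1,r/T\}$. □

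## 5 Models of low tensorial rank

A bound on the tensorial rank is more restrictive, and the exponent now depends on the order.

**Proposition 2** *For each $M\ge2$ there is a constant $C_M$ with the following property. For every $\mathcal W$ of order $M$ and every integer $R\ge1$, there is a random $\mathcal V$ with $\operatorname{rank}(\mathcal V)\le R$ such that, for all $\mathcal X$,*
$$\mathbb E\langle\mathcal V-\mathcal W,\mathcal X\rangle^2\le C_MR^{-M/(M-1)}\|\mathcal W\|^2\|\mathcal X\|^2 .$$

*Proof* See Appendix C. □

The construction applies to $\mathcal W$ a random linear map that depends neither on $\mathcal W$ nor on the data. The next result shows that, in the worst case, no other method improves on its rate.

**Theorem 3** *For each $M\ge2$ there are constants $c'_M,C'_M>0$ such that, for all $T,R\ge1$,*
$$c'_M\min\Big\{\frac1R,\Big(\frac TR\Big)^{\frac M{M-1}}\Big\}\le\varepsilon_{\rm cp}(M,T,R)\le C'_M\min\Big\{\frac1R,\Big(\frac TR\Big)^{\frac M{M-1}}\Big\}.$$

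*Proof* Proposition 1 gives the bound $1/R$, which is the smaller term when $R<T$. When $R\ge T$, apply Proposition 2 to each slice with rank $\lfloor R/T\rfloor\ge R/(2T)$. The tensor $\sum_t\mathcal V^{(t)}\otimes e_t$ has rank at most $R$, and its expected error is at most $C_M(2T/R)^{M/(M-1)}$. The lower bound is proved in Appendix D. □

## 6 Limits of spectral regularization

The inductive estimator of Signoretto et al. (2014, Eq. (90)) minimizes the empirical logistic loss plus a penalty of the form (1). We show that no choice of gauge functions or weights makes it return low rank models whenever these suffice. In this section $T=1$.

**Theorem 4** *Let $M\ge3$ and $D\ge1$. There is an $\mathcal X\in\mathbb R^{D\times D\times D\times1\times\cdots\times1}$ with $\|\mathcal X\|=1$ such that*
$$|\langle\mathcal V,\mathcal X\rangle|\;g(\mathcal X)\le64\sqrt{r/D}\;g(\mathcal V)\tag{5}$$
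*for every composite spectral penalty $g$, every $r\ge1$ and every $\mathcal V$ with $\operatorname{mrank}(\mathcal V)\le r$. Consequently:*

(a) *On the training set $\{(\mathcal X,1),(-\mathcal X,-1)\}$, every minimizer $(\mathcal V,b)$ of the logistic loss plus $g(\mathcal V)$ has $\mathcal V=0$ or $\operatorname{mrank}(\mathcal V)\ge D/4096$. A tensor of rank at most one gives the same scores.*

(b) *Let $\kappa\ge1$, $D=\lceil(128\kappa)^2r\rceil$ and $\mathcal W=\mathcal X/\sqrt D$. All unfoldings of $\mathcal W$ have nuclear norm at most one. Every $\mathcal V$ with $\operatorname{mrank}(\mathcal V)\le r$ and $g(\mathcal V)\le\kappa g(\mathcal W)$ satisfies $\langle\mathcal V-\mathcal W,\mathcal X\rangle^2\ge1/(4D)$.*

*Proof* We begin with a standard net argument (see Tomioka and Suzuki 2014). Let $\mathcal S$ be a $D\times D\times D$ tensor of independent signs, and fix a $1/6$-net of the unit sphere with at most $13^D$ points. For unit vectors $a,b,c$, Hoeffding's inequality gives $\Pr(\langle\mathcal S,a\otimes b\otimes c\rangle>4\sqrt D)\le\mathrm e^{-8D}$. Since $13^3<\mathrm e^8$, some $\mathcal S$ has value at most $4\sqrt D$ on all triples from the net. Moving a maximizing triple to the net loses at most half of the maximum. Thus $\mathcal X=D^{-3/2}\mathcal S$ satisfies
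$$|\langle\mathcal X,a\otimes b\otimes c\rangle|\le8/D\quad\text{for all unit vectors }a,b,c.\tag{6}$$

For a unit vector $a$, the $D\times D$ matrix $\mathcal X\times_1a^\top$ has spectral norm at most $8/D$, and hence Frobenius norm at most $8/\sqrt D$. All singular values of $\mathcal X_{\langle1\rangle}$ are therefore at most $8/\sqrt D$.

Let $h$ be a symmetric gauge function and $1_D$ the vector of ones. Monotonicity of $h$ and averaging over permutations give, respectively,
$$h(\sigma(\mathcal X_{\langle1\rangle}))\le\frac8{\sqrt D}\,h(1_D),\qquad h(\sigma(\mathcal V_{\langle1\rangle}))\ge\frac{\|\mathcal V_{\langle1\rangle}\|_*}{D}\,h(1_D).\tag{7}$$

As in Hu (2015), use the SVD of $\mathcal V_{\langle1\rangle}$ to write $\mathcal V=\sum_i\sigma_iu_i\otimes\boldsymbol Z_i$ with $\sigma_i>0$. Each $\boldsymbol Z_i=\sigma_i^{-1}\mathcal V\times_1u_i^\top$ has unit norm and rank at most $r$, so $\|\boldsymbol Z_i\|_*\le\sqrt r$. By (6),
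$$|\langle\mathcal V,\mathcal X\rangle|\le\frac{8\sqrt r}{D}\,\|\mathcal V_{\langle1\rangle}\|_* .$$
Together with (7), this proves (5) for a penalty on mode 1. Modes 2 and 3 are symmetric. A penalty on a mode of size one is a multiple of $\|\cdot\|$, which is also a penalty on mode 1. Summing over the modes gives (5).

For (a), the tensor $\langle\mathcal V,\mathcal X\rangle\mathcal X$ has the same scores as $\mathcal V$. By (5), its penalty is strictly smaller if $\mathcal V\ne0$ and $\operatorname{mrank}(\mathcal V)<D/4096$. A suitable multiple of any canonical basis tensor also has these scores.

For (b), the unfoldings of $\mathcal X$ have rank at most $D$, and hence nuclear norm at most $\sqrt D$. By (5), $|\langle\mathcal V,\mathcal X\rangle|\le1/(2\sqrt D)$, whereas $\langle\mathcal W,\mathcal X\rangle=1/\sqrt D$. □

For fixed $\kappa$ and $M$, the error in (b) is of order at least $1/r$. Truncating the multilinear SVD already achieves that rate without increasing the penalty. Theorem 1 with $q=1$ gives $1/r^3$ for the same tensor.

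*Remark 4* (Matrices) For matrices the rate $1/r^3$ is compatible with the nuclear norm. Keep the $s$ leading singular triplets of $\boldsymbol W$, and let $\boldsymbol U_1\boldsymbol\Lambda\boldsymbol U_2^\top$ be the SVD of the remainder. Replace the remainder by $\boldsymbol U_1\boldsymbol\Lambda^{1/2}\boldsymbol S\boldsymbol\Lambda^{1/2}\boldsymbol U_2^\top$, with $\boldsymbol S$ as in Remark 3. The result has rank at most $2s$. Its nuclear norm is unchanged, because $\boldsymbol S$ is positive semidefinite with unit diagonal. By (2), the mean squared error in a unit direction is at most $2\sigma_{s+1}^2/s\le2\|\boldsymbol W\|_*^2/s^3$.

## 7 Concluding remarks

We have determined the worst-case cost of imposing low rank on a norm-bounded linear model for tensor data. The cost does not depend on the dimensions. For multilinear rank it does not depend on the order either, up to absolute constants, once the rank is logarithmic in the order.

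The rounded models may have large norms, so these results do not by themselves yield generalization bounds. Theorem 4 shows that, from order three on, this growth is unavoidable for every composite spectral penalty.

Two questions remain open. We do not know whether the factor $(2N)^{2/r}$ in (4) can be removed when $r$ is much smaller than $\log N$. Nor do we know an efficient sampler with the guarantee of Theorem 1.

## Appendix A: Schur–Weyl duality

We recall the facts that we need; see Goodman and Wallach (2009, Chap. 9). Unitary matrices act on $(\mathbb C^I)^{\otimes p}$ by $\boldsymbol Q^{\otimes p}$, and permutations act by reordering the $p$ factors. The space is an orthogonal sum of subspaces $\mathscr K_\lambda$, indexed by the partitions $\lambda$ of $p$ into at most $I$ parts, with the following properties.

1. The $\mathscr K_\lambda$ are irreducible and pairwise inequivalent under the joint action of the two groups. An operator commuting with both actions is therefore scalar on each $\mathscr K_\lambda$.
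2. The orthogonal projection onto $\mathscr K_\lambda$ is a linear combination of permutations.
3. Let $c_1\ge c_2\ge\cdots$ be the column lengths of $\lambda$, so that $c_1$ is its number of parts. For orthonormal $u_1,\dots,u_{c_1}$, the space $\mathscr K_\lambda$ contains $(u_1\wedge\cdots\wedge u_{c_1})\otimes(u_1\wedge\cdots\wedge u_{c_2})\otimes\cdots$.

For $J\subseteq\mathbb N_p$, let $A_J$ be the orthogonal projection that antisymmetrizes the factors in $J$.

**Lemma 2** *Let $s\ge1$, and let $dU$ be the unitarily invariant probability measure on subspaces of $\mathbb C^I$ of dimension $\min\{s,I\}$. There are positive semidefinite operators $E_U$ on $(\mathbb C^I)^{\otimes p}$, continuous in $U$, that commute with permutations and have range in $U^{\otimes p}$. Moreover, $\Pi:=\int E_U\,dU$ is an orthogonal projection and*
$$\mathrm{Id}-\Pi\preceq A:=\sum_{|J|=s+1}A_J.\tag{8}$$

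*Proof* Let $P_U$ be the orthogonal projection onto $U$, and put $C=\int P_U^{\otimes p}\,dU$. Both $C$ and $A$ commute with the two actions, so they are nonnegative scalars on each $\mathscr K_\lambda$. By property 2, the pseudoinverse $C^+$ commutes with every $P_U^{\otimes p}$. Hence $E_U:=C^+P_U^{\otimes p}$ has the stated properties, and $\Pi=C^+C$ is a projection.

We check (8) on each $\mathscr K_\lambda$. Suppose $\lambda$ has at most $s$ parts. By property 3, $\mathscr K_\lambda$ contains a nonzero vector of $U^{\otimes p}$ for every $U$. Thus $C$ has positive trace on $\mathscr K_\lambda$, and $\Pi$ is the identity there.

Suppose instead that $\lambda$ has more than $s$ parts. By property 3, some $A_J$ with $|J|=s+1$ is nonzero on $\mathscr K_\lambda$. The sum of the subspaces $A_J\mathscr K_\lambda$ over all $J$ of this size is then nonzero and invariant under both groups, so it equals $\mathscr K_\lambda$. Therefore
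$$\dim\mathscr K_\lambda\le\sum_J\dim(A_J\mathscr K_\lambda)=\operatorname{tr}\big(A|_{\mathscr K_\lambda}\big).$$
The scalar by which $A$ acts on $\mathscr K_\lambda$ is thus at least one. □

## Appendix B: Proof of Theorem 1

Let $\nu=\|\mathcal W\|$. We may assume $\nu>0$, and $\nu\le B$ because $q\le2$. Put
$$a=1+\frac2q,\qquad s=\lfloor r/2\rfloor,\qquad k=s+1,\qquad\tau=(2N)^{-1/k}\Big(\frac k{\mathrm e}\Big)^a\frac{\nu^2}{B^2}.$$
Since $k\ge r/2$, it suffices to bound the left side of (4) by $4\nu^2\|\mathcal X\|^2/\tau$. If $\tau<1$, the choice $\mathcal V=0$ does so. Otherwise $k>\mathrm e$, so $s\ge1$, and we set $p=\lfloor\tau\rfloor\ge\tau/2$.

Regard $w=\mathcal W/\nu$ as a unit vector of $\mathscr H=\bigotimes_n\mathbb C^{I_n}$, where $I_n$ is the size of mode $n$. Inner products are linear in the second argument. Let $\psi=w^{\otimes p}$, and identify $\mathscr H^{\otimes p}$ with $\bigotimes_n(\mathbb C^{I_n})^{\otimes p}$.

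Apply Lemma 2 in each mode. For $U=(U_1,\dots,U_N)$, with the product measure $dU$, define
$$E_U=\bigotimes_nE_{U_n},\qquad\Pi=\int E_U\,dU=\bigotimes_n\Pi_n,\qquad\pi(U)=\langle\psi,E_U\psi\rangle,\qquad\bar\pi=\langle\psi,\Pi\psi\rangle .$$
Each $E_U$ commutes with permutations of the $p$ copies of $\mathscr H$, and its range lies in $(U_1\otimes\cdots\otimes U_N)^{\otimes p}$.

*Step 1: $\bar\pi\ge1/2$.* The $\Pi_n$ are commuting projections, so $\mathrm{Id}-\Pi\preceq\sum_n(\mathrm{Id}-\Pi_n)$.

Fix a mode $n$. Write $\sigma=\sigma(\mathcal W_{\langle n\rangle})$ and $\boldsymbol G=w_{\langle n\rangle}w_{\langle n\rangle}^\top$, which has trace one. Let $\mathrm{el}_k$ be the $k$-th elementary symmetric polynomial, and take powers of $\sigma$ entrywise. If $A_J$ acts in mode $n$ and $|J|=k$, then
$$\langle\psi,A_J\psi\rangle=\operatorname{tr}(A_J\boldsymbol G^{\otimes p})=\operatorname{tr}\big(\textstyle\bigwedge^k\boldsymbol G\big)=\nu^{-2k}\,\mathrm{el}_k(\sigma^2).$$
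Because $2/q\ge1$,
$$\mathrm{el}_k(\sigma^2)\le\mathrm{el}_k(\sigma^q)^{2/q}\le\big(B^{qk}/k!\big)^{2/q}.$$
Using (8), $\binom pk\le\tau^k/k!$ and $k!\ge(k/\mathrm e)^k$, we obtain
$$1-\bar\pi\le N\,\frac{(\tau B^2/\nu^2)^k}{(k!)^a}\le N\Big(\frac{\tau B^2}{\nu^2}\Big(\frac{\mathrm e}k\Big)^a\Big)^k=\frac12 .$$

*Step 2: the random tensor.* Draw $U$ with density $\pi(U)/\bar\pi$. Define $z_U\in\mathscr H$ by
$$\langle x,z_U\rangle=\big\langle x\otimes w^{\otimes(p-1)},E_U\psi\big\rangle\quad\text{for all }x\in\mathscr H,\tag{9}$$
and put $\mathcal V=\nu\operatorname{Re}(z_U)/\pi(U)$.

The right side of (9) vanishes when $x$ is orthogonal to $U_1\otimes\cdots\otimes U_N$. Hence $z_U$ lies in this subspace, and its unfoldings have rank at most $s$. The same bound holds for its complex conjugate. It follows that $\operatorname{mrank}(\mathcal V)\le2s\le r$.

*Step 3: the error.* Write the real tensor $\mathcal X$ as $\alpha w+x$ with $x\perp w$. By (9), $\langle w,z_U\rangle=\pi(U)$. Therefore
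$$\langle\mathcal V-\mathcal W,\mathcal X\rangle=\nu\operatorname{Re}\langle x,z_U\rangle/\pi(U).$$
Define
$$y=\frac1p\sum_{j=1}^pw^{\otimes(j-1)}\otimes x\otimes w^{\otimes(p-j)}.$$
The summands are pairwise orthogonal, so $\|y\|^2=\|x\|^2/p$. The vector $E_U\psi$ is invariant under permutations of the copies, so $\langle x,z_U\rangle=\langle y,E_U\psi\rangle$. The Cauchy–Schwarz inequality for the form defined by $E_U$ gives
$$|\langle x,z_U\rangle|^2\le\pi(U)\,\langle y,E_Uy\rangle .$$
Integrating against the density of $U$,
$$\mathbb E\langle\mathcal V-\mathcal W,\mathcal X\rangle^2\le\frac{\nu^2}{\bar\pi}\int\langle y,E_Uy\rangle\,dU=\frac{\nu^2}{\bar\pi}\langle y,\Pi y\rangle\le\frac{2\nu^2\|\mathcal X\|^2}{p}\le\frac{4\nu^2\|\mathcal X\|^2}{\tau}.\qquad\square$$

## Appendix C: Proof of Proposition 2

By homogeneity, assume $\|\mathcal W\|=\|\mathcal X\|=1$. Independently in each mode $m$, draw independent sign vectors $\xi_1,\xi_2,\dots$ and put
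$$\boldsymbol S^m_i=2^{-i}\sum_{j\le2^i}\xi_j\xi_j^\top,\qquad\boldsymbol\Delta^m_0=\boldsymbol S^m_0,\qquad\boldsymbol\Delta^m_i=\boldsymbol S^m_i-\boldsymbol S^m_{i-1}\quad(i\ge1).$$
The matrix $\boldsymbol\Delta^m_i$ has rank at most $2^i$. For $i\ge1$ it equals $2^{-i}\sum_{j\le2^i}\pm(\xi_j\xi_j^\top-\boldsymbol I)$, with equally many signs of each kind. By (2), $\mathbb E\langle\boldsymbol\Delta_i^m,\boldsymbol C\rangle^2\le2^{1-i}\|\boldsymbol C\|^2$ for these $i$.

For a vector $l$ of $M$ nonnegative integers, write $|l|$ for its sum and $l^*$ for its maximum. Let $\mathcal W_l=\mathcal W\times_1\boldsymbol\Delta^1_{l_1}\cdots\times_M\boldsymbol\Delta^M_{l_M}$. Then
$$\operatorname{rank}(\mathcal W_l)\le2^{|l|-l^*},\qquad\big(\mathbb E\langle\mathcal W_l,\mathcal X\rangle^2\big)^{1/2}\le3^M2^{-|l|/2}.\tag{10}$$
The first bound follows from Sect. 2.1. For the second, split each $\boldsymbol\Delta_0^m$ as $\boldsymbol I+(\xi_1\xi_1^\top-\boldsymbol I)$, and use Lemma 1, the triangle inequality and $1+\sqrt2\le3$. Since $\boldsymbol S_i^m\to\boldsymbol I$ almost surely, we have $\mathcal W=\sum_l\mathcal W_l$, with absolute convergence in $L^2$ by (10).

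Write each $l$ uniquely as $j1_M+u$, where $j\ge0$ and $u$ is nonnegative with at least one zero entry. For a real number $L$ define
$$j_u=L-\frac{2|u|-u^*}{2M-1},\qquad\delta_u=\frac{Mu^*-|u|}{2M-1}.$$
Direct computation gives
$$(M-1)j_u+|u|-u^*=(M-1)L-\delta_u,\qquad Mj_u+|u|=ML+\delta_u.\tag{11}$$
Because $|u|\le(M-1)u^*$, we have $\delta_u\ge u^*/(2M-1)$. Hence $\gamma:=\sum_u2^{-\delta_u/2}$ is finite and depends only on $M$.

Let $\mathcal V$ be the sum of those $\mathcal W_l$ for which $j\le j_u$. For fixed $u$, the bounds in (10) are geometric in $j$, with ratios $2^{M-1}\ge2$ and $2^{-M/2}\le1/2$. Summing them and using (11),
$$\operatorname{rank}(\mathcal V)\le2\sum_u2^{(M-1)L-\delta_u}\le2\gamma\,2^{(M-1)L},$$
$$\big(\mathbb E\langle\mathcal V-\mathcal W,\mathcal X\rangle^2\big)^{1/2}\le2\cdot3^M\sum_u2^{-(ML+\delta_u)/2}=2\cdot3^M\gamma\,2^{-ML/2}.$$
Choosing $L$ so that $2\gamma\,2^{(M-1)L}=R$ completes the proof. □

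## Appendix D: Proof of the lower bound in Theorem 3

We count sign patterns, following Alon et al. (1985). Warren (1968) proved that $K\ge P$ real polynomials of degree at most $m$ in $P$ variables realize at most $(4\mathrm emK/P)^P$ sign vectors in $\{-1,1\}^K$. The bound persists if zero is counted as positive: choose one point for each pattern, and add a sufficiently small positive constant to all the polynomials.

Take $D_1=\cdots=D_M=D$. The $K=D^MT$ entries of a model of rank at most $R$ are polynomials of degree $M+1$ in $P=R(MD+T)$ variables. Choose $\beta\ge1$, depending only on $M$, so that $\ln(4\mathrm e(M+1)x)<x/8$ for all $x\ge\beta$. Set
$$D=\Big\lceil\max\big\{(2\beta R)^{1/M},\,(2\beta MR/T)^{1/(M-1)}\big\}\Big\rceil .$$
Then $K\ge\beta P$, so these models realize fewer than $\mathrm e^{K/8}$ patterns.

By Hoeffding's inequality, at most $2^K\mathrm e^{-K/8}$ sign tensors differ from a given pattern in at most $K/4$ entries. Some sign tensor $\mathcal S$ therefore differs from every realized pattern in more than $K/4$ entries.

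Let $\mathcal W=D^{-M/2}\mathcal S$, so that $\|\mathcal W\|^2=T$. For a model $\mathcal V$ of rank at most $R$, each disagreement contributes at least $D^{-M}$ to $\|\mathcal V-\mathcal W\|^2$. By (3), $d_\mu(\mathcal V,\mathcal W)\ge D^{-M}/4$. Since $D$ is at most twice the maximum in its definition, the claimed bound follows. □
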